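\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\hK}{\widehat K}
\newcommand{\hG}{\widehat G}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Learning Sparse Metrics with Arbitrary Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how well an efficient algorithm can learn a metric that uses $d$ of $p$ features from $m$ noisy triplet comparisons, when the features may be correlated in any way. In sparse linear regression, efficient methods are only known to guarantee the slow rate $m^{-1/2}$ in this generality. We show that metrics that are well conditioned on their support, including all diagonal metrics, escape this barrier: 1) if the $d$ dimensions of the metric have comparable variance, a polynomial-time estimator has error $O(d^2\log p/m)$, within a logarithm of the minimax rate, whatever the other features are; 2) with no condition on the correlations at all, the error is $\poly(d)(\log p/m)^{3/4}$; 3) improving the exponent $3/4$ in polynomial time would improve the slow rate for sparse regression; 4) the relevant features can be identified in polynomial time with the minimax number of comparisons, up to a factor $\poly(d)$, from as few as $d+2$ items.
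\end{abstract}

\section{Sparse Metric Learning}

This paper is about finding the few features that explain a collection of similarity judgments. There are $n$ items with known feature vectors $x_i\in\R^p$, and we see noisy answers to $m$ random questions of the form ``is $i$ closer to $j$ or to $k$?'' The answers are governed by the squared distance
\[d_K(x_i,x_j)=(x_i-x_j)^TK(x_i-x_j),\]
where $K$ is positive semidefinite (psd) with only $d\ll p$ nonzero rows.

Jain, Mason and Nowak \cite{JMN} analyzed this model for matrices whose rank is small only because they are sparse. They proved error bounds of order $m^{-1/2}$ and concluded that, in the worst case, sparse metrics are as hard to learn as general low-rank metrics. Their hard instance has $d=p/4$, so it leaves the case $d\ll p$ open. There one hopes for error of order $\log p/m$. Exhaustive search takes time $p^d$, and the usual analysis of convex penalties needs the features to be weakly correlated. There are good reasons to avoid that assumption:
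\begin{itemize}
\item Libraries of visual or semantic features contain many near duplicates and near linear relations.
\item Experiments with human subjects can involve fewer items than features.
\item In studies such as \cite{RMN}, the scientific question is which of many related features people use.
\end{itemize}
For sparse linear regression, removing the assumption is a long-standing open problem. Metrics have an advantage over regression. A regression function exposes one linear combination of the relevant features, while a metric of full rank on its support exposes their whole span. We exploit this to obtain three results, all for worst-case features, supports and weights.
\begin{enumerate}
\item When the $d$ dimensions of the metric have comparable variance, we attain error $O(d^2\log p/m)$ in polynomial time, with no condition on the irrelevant features. This is minimax optimal up to a logarithm. The required sample size is thus logarithmic in $p$, compared with about $dp$ for low-rank metrics in \cite{JMN}.
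\item When even the relevant features may be nearly collinear, we attain error $\poly(d)(\log p/m)^{3/4}$. We show that no efficient algorithm has a better exponent unless the slow rate for sparse regression can be beaten.
\item We identify the relevant features in polynomial time, with a sample size whose dependence on $p$, on the weakest dimension of the metric, and on the separation of the features is optimal.
\end{enumerate}
The link function is assumed known, as in the identification results of \cite{JMN}. All our upper bounds depend polynomially on a condition number of $K$ that equals $1$ for diagonal metrics. They do not cover metrics that are rank deficient on their support.

\subsection{Comparison with Previous Work}
The bounds of \cite{JMN}, which build on \cite{JJN} and were extended to kernels in \cite{RKHS}, decay as $m^{-1/2}$. The recovery theorem of \cite{JMN} needs a feature matrix of rank $p$. Entrywise $\ell_1$ penalties give a logarithmic dependence on $p$, again at the slow rate \cite{CGY}. The recent recovery guarantee of \cite{Olson} assumes $p^4=o(n)$ and observes a constant fraction of all triplets.

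In sparse regression the fast rate holds under restricted eigenvalue conditions \cite{BRT}. Without them it is out of reach for efficient estimators with sparse output, assuming $\mathrm{NP}\not\subset\mathrm{P/poly}$ \cite{ZWJ14}, and coordinate-separable penalties can be stuck at the slow rate \cite{ZWJ17}. Projecting out a few directions is known to help the Lasso on special designs \cite{DHL,KKMR}, and preconditioning handles arbitrary designs when the support is random \cite{CMS}. We also project out a few directions, but we learn them from the responses.

That full rank simplifies support recovery is the idea behind MUSIC and rank-aware greedy pursuit \cite{FB,LBJ,DE}, which are the closest antecedents of this work. Lemma~\ref{lem:gain} is a quantitative form of that idea and resembles the analysis of greedy column selection in \cite{ABF}. The noisy version of MUSIC in \cite{LBJ} first estimates the signal subspace without using sparsity, which here would take a number of triplets growing with $\min(n,p)$. We only ever estimate the metric on subspaces of dimension at most $d+1$. We also use one-step debiasing \cite{vdG,Guo}, median-of-means estimates \cite{LM}, barycentric spanners \cite{AK}, and the eigenvalue argument of \cite{JJN,JMN} for the one direction that triplets cannot see.

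\section{The Sparse Metric Learning Problem}

Let $X=[x_1,\dots,x_n]\in\R^{p\times n}$ be known. We discard constant features, and center and rescale the others so that each row of $X$ has mean zero and entries in $[-1,1]$. We observe $m$ independent uniformly random triplets $t=(i,j,k)$ of distinct items, with independent labels $y_t\in\{0,1\}$ satisfying $\Pr(y_t=1)=f(\theta_t)$. The \emph{link function} $f:[-4,4]\to(0,1)$ is known and twice continuously differentiable, with $f'>0$. Unless stated otherwise,
\[\theta_t=d_{K^*}(x_i,x_j)-d_{K^*}(x_i,x_k)\]
for some $K^*$ in the class
\[\cK_{d,\kappa}=\Big\{K\succeq0:\ \text{at most $d$ nonzero rows},\ \ \tfrac1\kappa\diag K\preceq K\preceq\kappa\diag K,\ \ \|K\|_*\le1,\ \ \max_ix_i^TKx_i\le1\Big\}.\]
The parameter $\kappa\ge1$ does not involve $X$, and it allows arbitrarily unequal feature weights. A bound $\gamma$ in place of $1$ is handled by replacing $f(x)$ with $f(\gamma x)$.

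\medskip\noindent{\bf Objective 1:} Compute $\hK$ with small prediction error
\[\cE(\hK):=\E_t\big(d_{\hK}(x_i,x_j)-d_{\hK}(x_i,x_k)-\theta_t\big)^2 .\]
Up to constants depending on $f$, this is the excess logarithmic risk used in \cite{JMN}.

\medskip\noindent{\bf Objective 2:} Identify the set $J$ of nonzero rows of $K^*$, and estimate $K^*$.

\subsection{Definitions and Notation}
Let $\cH$ be the space of mean-zero functions on the items, with $\langle u,v\rangle=\frac1n\sum_iu(i)v(i)$. The rows of $X$ are the \emph{features} $\ph_1,\dots,\ph_p\in\cH$. A symmetric $n\times n$ matrix $G$ with zero row sums acts on $\cH$ by $(Gu)(i)=\frac1n\sum_jG_{ij}u(j)$. Its eigenvalues $\lambda_1(G)\ge\lambda_2(G)\ge\cdots$, trace, positive part $G_+$ and Hilbert--Schmidt norm $\|G\|_2=\frac1n\|G\|_F$ all refer to this operator. We write $I$ for the identity, $G^\circ=G-\frac{\tr G}{n-1}I$ for the trace-free part, $P_W$ for the orthogonal projection onto a subspace $W$, and $G_W$ for the compression $P_WGP_W$ acting on $W$. The matrix $u\odot v$ has entries $\frac12(u(i)v(j)+v(i)u(j))$.

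The Gram matrix of $K$ is $G(K)=X^TKX=\sum_{a,b}K_{ab}\,\ph_a\odot\ph_b$, and $G^*=G(K^*)$. Put
\[L_t(G)=G_{jj}-G_{kk}-2G_{ij}+2G_{ik},\qquad \|G\|_L^2=\E_tL_t(G)^2 .\]
Then $\theta_t=L_t(G^*)$ and $\cE(K)=\|G(K)-G^*\|_L^2$. Note that $L_t(I)=0$.

The \emph{principal variances} $\sigma_1\ge\dots\ge\sigma_d\ge0$ of a metric are the top eigenvalues of its Gram matrix, that is, the variances of the embedded items along their principal axes. They sum to at most $1$. We call $K\in\cK_{d,\kappa}$ \emph{well spread} if $1/\kappa\le d\sigma_l\le\kappa$ for all $l\le d$. This condition involves only the $d$ relevant features.

Throughout, $m,p\ge2$, $d\le p$, $n\ge d+2$, $\delta\in(0,1/2]$, and
\[\eta:=\sqrt{\log(p/\delta)/m}.\]
Constants $c,C>0$ and the coefficients of $\poly(\cdot)$ depend only on $f$. The estimators know $d,\kappa$ and $\delta$. \emph{Efficient} means time polynomial in $n,p,m,\kappa$, where as usual we count eigendecompositions and convex programs of polynomial size as polynomial-time steps.

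\subsection{Sample Complexity of Learning Sparse Metrics}

Our first bound is an oracle inequality, so it does not need the model to be exact.

\begin{theorem}\label{thm:fast}
Let $n\ge3d$. There is an efficient psd estimator $\hK$ such that, for every $X$ and arbitrary values $\theta_t\in[-4,4]$, with probability at least $1-\delta$ every well spread $K\in\cK_{d,\kappa}$ satisfies
\[\cE(\hK)\le C\,\cE(K)+C\kappa^6\,\frac{d^2\log(p/\delta)}m .\]
\end{theorem}

The estimator solves an $\ell_1$-penalized problem, projects every feature off the leading eigenvectors of the solution, and repeats on fresh data. The residuals of the relevant features shrink in proportion to the current error, and so does the $\ell_1$ norm of what remains to be learned. The next theorem shows that the rate is optimal up to a factor $\min(d^2,\log p)$.

\begin{theorem}\label{thm:minimax}
Let $p\ge\max(4,2d)$ and $m\ge d^4\log p$. There is an $X$ with $n\ge3d$ such that every estimator has $\E\,\cE(\hK)\ge c(d^2+\log p)/m$ for some well spread $K^*\in\cK_{d,4}$.
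\end{theorem}

We now let the relevant features be nearly, or exactly, collinear. For a psd operator $G$ and $\eps>0$ define
\[\rho_\eps(G)=\max_l\ \min\Big\{\sqrt{\lambda_l(G)},\ \eps/\sqrt{\lambda_l(G)}\Big\},\]
where zero eigenvalues contribute zero.

\begin{theorem}\label{thm:all}
There is an efficient psd estimator $\hK$ such that, for every $X$, every $K^*\in\cK_{d,\kappa}$ and $m\le2^p$, with probability at least $1-\delta$,
\[\cE(\hK)\le\poly(\kappa d)\,\big(\eta^2+\eta\,\rho_\eta(G^*)\big).\]
In particular, if $\sigma_{\min}$ is the smallest nonzero principal variance, then
\[\cE(\hK)\le\poly(\kappa d)\,\min\left\{\Big(\frac{\log(p/\delta)}m\Big)^{3/4},\ \frac{\log(p/\delta)}{m\sqrt{\sigma_{\min}}}\right\}.\]
\end{theorem}

For $m>2^p$ the same proof applies with $\log_2m$ in place of $p$ in $\eta$. We have not optimized the polynomial factors here or in the next subsection; the proofs give degree at most $12$.

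The exponents in Theorem~\ref{thm:all} are explained by \emph{sparse regression}. In that problem $B\in[-1,1]^{N\times p}$ is known, $\beta$ has at most $d$ nonzero entries and $\|\beta\|_1\le1$, and one estimates $\mu=B\beta$ from $Y\sim\mathcal N(\mu,I_N)$ under the loss $\frac1N\|\widehat\mu-\mu\|^2$. The Lasso has loss $O(\sqrt{\log p/N})$. To our knowledge, it is open whether any efficient estimator has loss $\poly(d\log(pN))N^{-1/2-c}$ for some $c>0$ and all $B,\beta$.

\begin{theorem}\label{thm:reduction}
Let $m\ge N^2$. There is an efficient randomized map that turns $(B,Y)$ into a feature matrix, with $O(dpN)$ features and $O(dN)$ items, and $m$ labeled triplets, such that:
\begin{enumerate}
\item[(i)] the law of the labeled triplets is within total variation distance $0.1$ of their law under a diagonal $K^*\in\cK_{d,1}$ with $\sigma_d\ge1/(9dN)$;
\item[(ii)] from any symmetric $\hK$ one can efficiently compute $\widehat\mu$ with loss at most $Cd^2\big(\frac mN\cE(\hK)+N^{-2}\big)$.
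\end{enumerate}
\end{theorem}

Ignore factors polynomial in $d$ and in logarithms, and let $c>0$ be small. An efficient learner with error $m^{-3/4-c}$ would give regression loss $N^{-1/2-2c}$, by taking $m=N^2$. One with error $\sigma_{\min}^{-1/2+c}/m$ would give loss $N^{-1/2-c}$. \emph{So neither exponent in Theorem~\ref{thm:all} can be improved efficiently, even with a dense output, without beating the slow rate for sparse regression.} This is a reduction from an open problem, not an unconditional lower bound.

\subsection{Sample Complexity of Identifying the Features}

Identification and Theorem~\ref{thm:all} both rest on locating the span of the relevant features. We first remove the link function.

\begin{lemma}\label{lem:compress}
Fix at most $p$ subspaces $W_a\subseteq\cH$ of dimension at most $d+1$. From $m'\ge0$ triplets one can efficiently compute symmetric operators $\widehat A_a$ on $W_a$ such that, with probability at least $1-\delta$,
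\[\max_a\|\widehat A_a-G^*_{W_a}\|_{\op}\le Cd^2\sqrt{\log(p/\delta)/(m'+1)} .\]
\end{lemma}

Let $\Phi(W)=\tr(P_W^\perp G^*)$ be the variance that a subspace $W$ misses. For $\ph_a\notin W$, let $v_a$ be the unit vector along $P_W^\perp\ph_a$. Adding $\ph_a$ to $W$ lowers $\Phi$ by $g_a:=\langle v_a,G^*v_a\rangle$. Some single feature always makes substantial progress, however the features are correlated.

\begin{lemma}\label{lem:gain}
If $\Phi(W)>0$, then $\max_ag_a\ge\Phi(W)/(\kappa^2d)$.
\end{lemma}
\begin{proof}
Let $z_a=\sqrt{K^*_{aa}}\,\ph_a$. By the definition of $\cK_{d,\kappa}$,
\begin{equation}\label{eq:sandwich}
\kappa^{-1}\sum_{a\in J}z_a\odot z_a\preceq G^*\preceq\kappa\sum_{a\in J}z_a\odot z_a .
\end{equation}
The upper bound gives an $a\in J$ with $\|P_W^\perp z_a\|^2\ge\Phi(W)/(\kappa d)$. The lower bound gives $\kappa g_a\ge\langle v_a,z_a\rangle^2=\|P_W^\perp z_a\|^2$.
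\end{proof}

This suggests the following \emph{subspace step} with tolerance $\eps$, applied to a subspace $W$ of dimension at most $d$.
\begin{enumerate}
\item For each $\ph_a\notin W$, let $W_a=W+\spn(\ph_a)$. Use Lemma~\ref{lem:compress} on fresh triplets to estimate $G^*_{W_a}$ within $\eps$, and set $\widetilde A_a=(\widehat A_a-\eps I)_+$.
\item Let $b$ maximize $\langle v_b,\widetilde A_bv_b\rangle$, and replace $W$ by the range of $\widetilde A_b$.
\end{enumerate}
We keep $W$ if it contains every feature or if the new range has dimension above $d$. The thresholding matters: it lets the step detect gains much smaller than $\eps$.

\begin{theorem}\label{thm:subspace}
For every $X$ and $K^*\in\cK_{d,\kappa}$, a sequence of $O(\kappa^2d\log m)$ subspace steps, using $m$ triplets in total, returns $W$ with $\dim W\le d$ such that, with probability at least $1-\delta$,
\[\Phi(W)\le\poly(\kappa d)\,\rho_\eta(G^*)^2 .\]
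\end{theorem}

Let $U=\spn(\ph_a:a\in J)$, and let $\Sigma$ be the covariance matrix of the relevant features. Define the \emph{separation} as $\min_{a\notin J}\|P_U^\perp\ph_a\|/\|\ph_a\|$. If it is zero, an irrelevant feature can replace a relevant one without changing any distance.

\begin{theorem}\label{thm:identify}
Consider all $X$ and $K^*\in\cK_{d,\kappa}$ with $\sigma_d\ge\sigma>0$ and separation at least $\Delta\in(0,1/2]$.
\begin{enumerate}
\item[(a)] If $m\ge\poly(\kappa d)\log(p/\delta)/(\sigma\Delta)^2$, an efficient psd estimator $\hK$ has, with probability at least $1-\delta$, row support exactly $J$ and
\[\lambda_{\min}(\Sigma)^2\,\|\hK-K^*\|_F^2\le\poly(d)\,\frac{\log(p/\delta)}m .\]
\item[(b)] If $p\ge\max(4,2d)$, $\sigma\le1/(4d)$ and $m\le c\log p/(\sigma\Delta)^2$, every estimator misidentifies $J$ with probability at least $1/3$ on some such instance with $K^*$ diagonal.
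\end{enumerate}
\end{theorem}

\subsection{Applications to Feature Weighting}
A widely used special case gives each feature a weight, so that $d_K(x_i,x_j)=\sum_aw_a(X_{ai}-X_{aj})^2$; see \cite{SJ}. Then $\kappa=1$, and no conditioning assumption remains. The following is immediate from Theorem~\ref{thm:all}.

\begin{corollary}
Let $m\le2^p$. For every $X$ and every $d$-sparse $w\ge0$ with $\sum_aw_a\le1$, an efficient estimator has $\cE(\hK)\le\poly(d)(\log(p/\delta)/m)^{3/4}$ with probability at least $1-\delta$.
\end{corollary}

The instances in Theorems~\ref{thm:reduction} and~\ref{thm:identify}(b) are diagonal, so both limits already apply to feature weighting.

\begin{thebibliography}{99}\small
\bibitem{JMN} L.~Jain, B.~Mason, R.~Nowak. Learning low-dimensional metrics. \emph{NeurIPS}, 2017. arXiv:1709.06171.
\bibitem{RMN} M.~Rau, B.~Mason, R.~Nowak. How to model implicit knowledge? Similarity learning methods to assess perceptions of visual representations. \emph{Educational Data Mining}, 2016.
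\bibitem{JJN} L.~Jain, K.~Jamieson, R.~Nowak. Finite sample prediction and recovery bounds for ordinal embedding. \emph{NeurIPS}, 2016.
\bibitem{RKHS} G.~Tatli, Y.~Chen, B.~Mason, R.~Nowak, R.~K.~Vinayak. Metric learning in an RKHS. arXiv:2508.04476, 2025.
\bibitem{CGY} Q.~Cao, Z.-C.~Guo, Y.~Ying. Generalization bounds for metric and similarity learning. \emph{Machine Learning}, 2016.
\bibitem{Olson} C.~Olson, L.~Zhang, Z.~Deng, P.~Sur. Operationalizing individual fairness via gradient descent and Bradley--Terry models. arXiv:2605.23145, 2026.
\bibitem{BRT} P.~Bickel, Y.~Ritov, A.~Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.}, 2009.
\bibitem{ZWJ14} Y.~Zhang, M.~Wainwright, M.~Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. \emph{COLT}, 2014.
\bibitem{ZWJ17} Y.~Zhang, M.~Wainwright, M.~Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. \emph{Electron. J. Stat.}, 2017.
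\bibitem{DHL} A.~Dalalyan, M.~Hebiri, J.~Lederer. On the prediction performance of the Lasso. \emph{Bernoulli}, 2017.
\bibitem{KKMR} J.~Kelner, F.~Koehler, R.~Meka, D.~Rohatgi. Feature adaptation for sparse linear regression. \emph{NeurIPS}, 2023.
\bibitem{CMS} G.~Chandrasekaran, R.~Meka, K.~Stavropoulos. Sparse linear regression is easy on random supports. arXiv:2511.06211, 2025.
\bibitem{FB} P.~Feng, Y.~Bresler. Spectrum-blind minimum-rate sampling and reconstruction of multiband signals. \emph{ICASSP}, 1996.
\bibitem{LBJ} K.~Lee, Y.~Bresler, M.~Junge. Subspace methods for joint sparse recovery. \emph{IEEE Trans. Inform. Theory}, 2012.
\bibitem{DE} M.~Davies, Y.~Eldar. Rank awareness in joint sparse recovery. \emph{IEEE Trans. Inform. Theory}, 2012.
\bibitem{ABF} J.~Altschuler, A.~Bhaskara, G.~Fu, V.~Mirrokni, A.~Rostamizadeh, M.~Zadimoghaddam. Greedy column subset selection: new bounds and distributed algorithms. \emph{ICML}, 2016.
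\bibitem{vdG} S.~van de Geer, P.~B\"uhlmann, Y.~Ritov, R.~Dezeure. On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Ann. Statist.}, 2014.
\bibitem{Guo} Z.~Guo, P.~Rakshit, D.~Herman, J.~Chen. Inference for the case probability in high-dimensional logistic regression. \emph{JMLR}, 2021.
\bibitem{LM} G.~Lugosi, S.~Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. \emph{Found. Comput. Math.}, 2019.
\bibitem{AK} B.~Awerbuch, R.~Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.}, 2008.
\bibitem{SJ} M.~Schultz, T.~Joachims. Learning a distance metric from relative comparisons. \emph{NeurIPS}, 2003.
\bibitem{Tsy} A.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\newpage
\section*{Supplementary Materials}
\section{Proof of Results}

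\subsection{Preliminary Lemmas}
For a finite family $u=(u_a)$ in $\cH$, write $\|u\|^2=\sum_a\|u_a\|^2$ and $\|u\|_\infty^2=\max_i\sum_au_a(i)^2$, so that $\|u\|\le\|u\|_\infty$. For a function $\psi$ of the triplet, write $\|\psi\|^2=\E_t\psi_t^2$. Since $X$ is known, any expectation over $t$ that does not involve $y$ or $\theta$ can be computed exactly. The first inequality below appears, with a different constant, in \cite{JMN}.

\begin{lemma}\label{lem:norms}
We have $2\|G^\circ\|_2\le\|G\|_L$. For families $u,v$ and any matrix $M$,
\[\sum_{a,b}|M_{ab}|\,\|u_a\odot v_b\|_L\le7\|M\|_F\|u\|_\infty\|v\| .\]
\end{lemma}
\begin{proof}
For the first claim assume $G=G^\circ$. Let $D_{ij}=G_{ii}+G_{jj}-2G_{ij}$, and let $\bar D_i$ be its mean over $j\ne i$. Take expectations over distinct $i,j$. Since $L_t(G)=D_{ij}-D_{ik}$, we have $\|G\|_L^2\ge2(\E D_{ij}^2-\E\bar D_i^2)$. The $\bar D_i$ sum to zero, so $\E\bar D_i\bar D_j\le0$ and
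\[2\E\bar D_i^2=\E D_{ij}(\bar D_i+\bar D_j)\le(\E D_{ij}^2)^{1/2}(2\E\bar D_i^2)^{1/2}.\]
Hence $\|G\|_L^2\ge\E D_{ij}^2\ge n^{-2}\|D\|_F^2\ge4\|G\|_2^2$. The last step holds because centering the rows and columns of $D$ gives $-2G$.

For the second claim, the triangle inequality and $n\ge3$ give $\|u_a\odot v_b\|_L\le2\|u_av_b\|+5\|u_a\|\|v_b\|$, where $\|u_av_b\|$ is the root mean square of the pointwise product. Both $\sum_{a,b}\|u_av_b\|^2$ and $\|u\|^2\|v\|^2$ are at most $\|u\|_\infty^2\|v\|^2$. Apply Cauchy--Schwarz.
\end{proof}

The labels are used only through the following fact. For functions $\psi_1,\dots,\psi_M$ fixed before seeing a batch of $m'\ge0$ triplets, one can compute numbers $b(\psi_l)$ such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:mom}
|b(\psi_l)-\E[y\psi_l]|\le\eps\|\psi_l\|\quad\text{for all }l,\qquad\eps=C\sqrt{\log(eM/\delta)/(m'+1)} .
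\end{equation}
This is the median-of-means bound \cite{LM}, which needs only second moments, together with a union bound. If $\eps\ge1$, take $b=0$.

Let $\cG=\{G(K):K\succeq0,\ \max_ix_i^TKx_i\le1\}$. This set is convex, and $|L_t(G)|\le4$ on it. We write $\cE(G)=\E(L(G)-\theta)^2$. For a weight function $\omega_t\ge0$ and a finite \emph{dictionary} $\cD$ of matrices, define
\[\Omega(H)=\inf\Big\{\sum_{T\in\cD}|c_T|\,\|\omega L(T)\|:\ H=\sum_{T\in\cD}c_TT\Big\}.\]
When no weight is mentioned, $\omega=1$. In that case $\|H\|_L\le\Omega(H)$.

\begin{lemma}\label{lem:lasso}
Let $G_0\in\cG$, and suppose \eqref{eq:mom} holds for the functions $\omega L(T)$, $T\in\cD$. A convex program returns $\hG\in\cG$ such that, for all $G\in\cG$,
\[\E\,\omega(L(\hG)-\theta)^2\le C\,\E\,\omega(L(G)-\theta)^2+C\eps\,\Omega(G-G_0).\]
\end{lemma}
\begin{proof}
Let $F'=f$, $G_c=G_0+\sum_Tc_TT$ and $|c|=\sum_T|c_T|\|\omega L(T)\|$. Subject to $G_c\in\cG$, minimize
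\[\E\,\omega F(L(G_c))-\sum_Tc_T\,b(\omega L(T))+\eps|c| ,\]
and let $\hG$ be the optimal $G_c$. Define
\[R(G)=\E\,\omega\big[F(L(G))-F(\theta)-f(\theta)(L(G)-\theta)\big].\]
By \eqref{eq:mom}, the objective lies between $R(G_c)$ and $R(G_c)+2\eps|c|$, after adding a term that does not depend on $c$. So $R(\hG)\le R(G)+2\eps\Omega(G-G_0)$. By Taylor's theorem, $R(G)$ lies between $\frac12\min f'$ and $\frac12\max f'$ times $\E\,\omega(L(G)-\theta)^2$.
\end{proof}

\begin{lemma}\label{lem:iterate}
Suppose an efficient rule assigns to each $G_0\in\cG$ a dictionary of size at most $p^C$. Then there is an efficient estimator $\hG\in\cG$ for which the following holds with probability at least $1-\delta$. Whenever $G\in\cG$, $\Lambda\ge1$ and $\zeta\ge0$ satisfy
\begin{equation}\label{eq:local}
\Omega(G-G_0)\le\Lambda(\|G-G_0\|_L+\zeta)\quad\text{for all }G_0\in\cG,
\end{equation}
we have $\cE(\hG)\le C(\cE(G)+\Lambda^2\eta^2+\Lambda\zeta\eta)$.
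\end{lemma}
\begin{proof}
Let $S=\lceil\log_2m\rceil$ and $G^{(S+1)}=0$. For $s=S,\dots,1$, obtain $G^{(s)}$ from Lemma~\ref{lem:lasso} with $G_0=G^{(s+1)}$, a fresh batch of $\lfloor2^{-s}m\rfloor$ triplets, and failure probability $2^{-s}\delta$. The accuracy at step $s$ satisfies $\eps_s^2\le Cs2^s\eta^2\le C3^s\eta^2$. With $e_s=\|G^{(s)}-G\|_L$,
\[e_s^2\le C\cE(G)+C\eps_s\Lambda(e_{s+1}+\zeta)\le\tfrac16e_{s+1}^2+C3^s\big(\cE(G)+\Lambda^2\eta^2+\Lambda\zeta\eta\big).\]
Unroll this recursion, using $6^{-S}e_{S+1}^2\le16/m\le C\eta^2$. Then $\hG=G^{(1)}$ satisfies the claim, because $\cE(\hG)\le2e_1^2+2\cE(G)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fast}}
Let $\sigma=1/(\kappa d)$. Given $G_0\in\cG$, put $G_1=(G_0-\lambda_{2d}(G_0)I)_+$. Let $u=(u_l)$ be orthonormal eigenvectors of $G_1$ for all eigenvalues that are at least $\sigma/2$, and let $P$ project onto their span. The dictionary consists of $G_0-PG_1P$ and all $v\odot w$ with $v,w\in\{u_l\}\cup\{P^\perp\ph_a\}$.

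Fix a well spread $K$ with row support $J$, and write $G=G(K)$ and $h=\|G-G_0\|_L$. By Lemma~\ref{lem:iterate}, it suffices to prove $\Omega(G-G_0)\le C\kappa^3dh$.

\medskip\noindent\emph{Removing the invisible direction.} Let $H=(G_0-G)^\circ$, so $\|H\|_2\le h/2$. Then $G_1=(G+H-\nu I)_+$ with $\nu=\lambda_{2d}(G+H)$. Since $G$ is psd of rank $d$, Weyl's inequalities give $\lambda_{2d}(H)\le\nu\le\lambda_d(H)$. As $n\ge3d$, at least $d$ eigenvalues of $H$ lie on each side of $\nu$, so $|\nu|\le\|H\|_2/\sqrt d$.

Taking positive parts is a contraction in $\|\cdot\|_2$. If $\nu\ge0$, then $G_1$ is within $\|H\|_2$ of $(G-\nu I)_+$, which is within $\sqrt d\,\nu$ of $G$. If $\nu<0$, then $G_1$ is within $\sqrt{2d}\,|\nu|$ of $(G+H)_+$, which is within $\|H\|_2$ of $G$. In both cases
\[\|G_1-G\|_2\le2h .\]
Also $\frac\sigma2P\preceq G_1\preceq G_0$. Comparing diagonal entries gives $\|u\|_\infty^2\le2/\sigma=2\kappa d$.

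\medskip\noindent\emph{The relevant residuals are small.} Let $w_l$ be orthonormal eigenvectors of $G$ for $\sigma_1,\dots,\sigma_d$. The vector $P^\perp(G-G_1)w_l=(\sigma_lI-G_1)P^\perp w_l$ has norm at least $\frac12\sigma_l\|P^\perp w_l\|$. Therefore
\[\tr(P^\perp G)=\sum_l\sigma_l\|P^\perp w_l\|^2\le\frac4\sigma\|G-G_1\|_2^2\le16\kappa dh^2 .\]
Write $G=\sum_{a,b\in J}\Gamma_{ab}\,z_a\odot z_b$ with $z_a=\sqrt{K_{aa}}\,\ph_a$. The matrix $\Gamma$ has unit diagonal and eigenvalues in $[1/\kappa,\kappa]$, and $\|z\|_\infty\le1$. Let $e_a=P^\perp z_a$ and $Z_{la}=\langle u_l,z_a\rangle$. Applying \eqref{eq:sandwich} to $G$ gives
\[\|e\|\le4\kappa\sqrt d\,h,\qquad\|Z\|_{\op}^2\le\kappa\sigma_1\le\kappa^2/d,\qquad\|e\|_\infty\le1+\|Z\|_{\op}\|u\|_\infty\le3\kappa^{3/2}.\]

\medskip\noindent\emph{Expanding in the dictionary.} We have
\[G-PG_1P=P(G-G_1)P+2\sum_{l,b}(Z\Gamma)_{lb}\,u_l\odot e_b+\sum_{a,b}\Gamma_{ab}\,e_a\odot e_b .\]
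Here $\|Z\Gamma\|_F\le\kappa\|z\|\le\kappa$ and $\|\Gamma\|_F^2\le\kappa d$. By Lemma~\ref{lem:norms}, the values of $\Omega$ on the three terms are at most
\[14h\|u\|_\infty^2,\qquad14\kappa\|u\|_\infty\|e\|,\qquad7\sqrt{\kappa d}\,\|e\|_\infty\|e\| .\]
Each is at most $C\kappa^3dh$. To obtain $G-G_0$, subtract the dictionary element $G_0-PG_1P$. Its cost is $\|G_0-PG_1P\|_L\le h+\Omega(G-PG_1P)\le C\kappa^3dh$. \qed

\subsection{Proof of Lemma \ref{lem:compress}}
Let $\eps=C\sqrt{\log(p/\delta)/(m'+1)}$, and split the batch in half. We first estimate $\E[\psi\theta]$ within $Cd\eps\|\psi\|$ for any given function $\psi$. The key step is to fit a separate pilot estimate for each $\psi$, weighted by $|\psi|$.

On the first half, apply Lemma~\ref{lem:lasso} with $\omega=|\psi|$, $G_0=0$ and $\cD=\{\ph_a\odot\ph_b\}$. We have $|L_t(\ph_a\odot\ph_b)|\le6$ and $\sum_{a,b}|K^*_{ab}|\le(\sum_a\sqrt{K^*_{aa}})^2\le d$, so $\Omega(G^*)\le6d\|\psi\|$. Thus $\widehat\theta=L(\hG)$ satisfies
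\[\E\,|\psi|(\widehat\theta-\theta)^2\le Cd\eps\|\psi\| .\]
On the second half, use \eqref{eq:mom} to estimate
\[\E\Big[\psi\Big(\widehat\theta+\frac{y-f(\widehat\theta)}{f'(\widehat\theta)}\Big)\Big]\]
within $C\eps\|\psi\|$. By Taylor's theorem, this expectation differs from $\E[\psi\theta]$ by at most $C\,\E|\psi|(\widehat\theta-\theta)^2$. The claim follows, simultaneously for $p^C$ functions $\psi$.

For unit vectors $v,w$, Lemma~\ref{lem:norms} gives $|\langle v,G^\circ w\rangle|\le\|G\|_L$ for all $G$. So linear algebra provides $\psi$ with $\|\psi\|\le1$ and $\langle v,G^\circ w\rangle=\E[\psi L(G)]$ for all $G$. Working entrywise in an orthonormal basis, we can therefore estimate the compression of $(G^*)^\circ=G^*-sI$ to each $W_a$ within $Cd^2\eps$ in operator norm.

To find $s$, do the same for one fixed subspace of dimension $d+1$, which exists because $n\ge d+2$. As $G^*$ is psd of rank at most $d$, the smallest eigenvalue of that compression is $-s$. This determines $s$ within $Cd^2\eps$, and we add the estimate of $sI$ back. \qed

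\subsection{Proof of Theorem \ref{thm:subspace}}
We need a perturbation bound for thresholded square roots.

\begin{lemma}\label{lem:sqrt}
Let $A\succeq0$ act on a space of dimension at most $d+1$, let $\|\widehat A-A\|_{\op}\le\eps$, and let $\widetilde A=(\widehat A-\eps I)_+$. Then $\operatorname{rank}\widetilde A\le\operatorname{rank}A$ and $\|\widetilde A^{1/2}-A^{1/2}\|_2\le8d\,\rho_\eps(A)$.
\end{lemma}
\begin{proof}
Let $A'=\widehat A-\eps I$, so that $A-2\eps I\preceq A'\preceq A$. Let $(\lambda_l,v_l)$ and $(\mu_r,w_r)$ be the ordered eigenpairs of $A$ and $A'$. Then $\lambda_r-2\eps\le\mu_r\le\lambda_r$, which gives the rank bound. Also $|\lambda_l-\mu_r||\langle v_l,w_r\rangle|\le2\eps$. With $x=\max(\lambda_l,\mu_r)$,
\[|\langle v_l,(A^{1/2}-\widetilde A^{1/2})w_r\rangle|=\big|\sqrt{\lambda_l}-\sqrt{(\mu_r)_+}\big|\,|\langle v_l,w_r\rangle|\le\min\{\sqrt x,\,2\eps/\sqrt x\}.\]
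The right side is at most $4\rho_\eps(A)$. This is clear if $x=\lambda_l$. If $x=\mu_r$ and $\lambda_r\le4\eps$, use $\sqrt x\le\sqrt{\lambda_r}\le4\eps/\sqrt{\lambda_r}$. If $x=\mu_r$ and $\lambda_r>4\eps$, use $x\ge\lambda_r/2$. Now sum the squares of these at most $(d+1)^2$ entries.
\end{proof}

\noindent\emph{One step.} Set $\alpha=1/(4\kappa^2d)$, $M=640d^2/\alpha$ and $\rho_\eps=\rho_\eps(G^*)$. Consider a step whose estimates are accurate within $\eps$, with output $W^+$. We claim that
\begin{equation}\label{eq:step}
\Phi(W)\le M^2\rho_\eps^2\quad\Longrightarrow\quad\Phi(W^+)\le(1-\alpha)M^2\rho_\eps^2 .
\end{equation}
This is trivial if $W$ contains every feature. Otherwise let $A_a=G^*_{W_a}$, with eigenvalues $\lambda_l$ padded by zeros. By interlacing, $\lambda_l\le\sigma_l$. Moreover $\sum_l(\sigma_l-\lambda_l)=\Phi(W_a)\le\Phi(W)$.

If $\lambda_l\ge\sigma_l/2$, then $\min(\lambda_l,\eps^2/\lambda_l)\le2\rho_\eps^2$. If not, then $\sigma_l\le2\Phi(W)$, and
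\[\min(\lambda_l,\eps^2/\lambda_l)\le\min(\sigma_l,\eps)\le\sqrt{\sigma_l}\,\rho_\eps\le2M\rho_\eps^2 .\]
So $\rho_\eps(A_a)^2\le2M\rho_\eps^2$. By Lemma~\ref{lem:sqrt}, every $\widetilde A_a$ has rank at most $d$, and
\[\|\widetilde A_a^{1/2}-A_a^{1/2}\|_2\le\xi,\qquad\xi^2:=128d^2M\rho_\eps^2 .\]
In particular $\langle v_a,\widetilde A_av_a\rangle^{1/2}$ is within $\xi$ of $\sqrt{g_a}$. The chosen index $b$ thus has $\sqrt{g_b}\ge\max_a\sqrt{g_a}-2\xi$. With Lemma~\ref{lem:gain}, this gives $g_b\ge\frac12\max_ag_a-4\xi^2\ge2\alpha\Phi(W)-4\xi^2$.

The projection $P_{W_b}-P_{W^+}$ annihilates $\widetilde A_b^{1/2}$. Hence
\[\Phi(W^+)=\Phi(W)-g_b+\|(P_{W_b}-P_{W^+})A_b^{1/2}\|_2^2\le(1-2\alpha)\Phi(W)+5\xi^2 .\]
Since $5\xi^2=\alpha M^2\rho_\eps^2$, this proves \eqref{eq:step}.

\medskip\noindent\emph{The schedule.} Let $q=\sqrt{1-\alpha}$ and $\eps_s=C_1d^2\eta\,q^{-(s-1)}/(1-q)$ for a large constant $C_1$. Let $S\ge1$ be the least index with $\eps_S\ge1$, so that $S=O(\kappa^2d\log m)$. Starting from $W=\{0\}$, perform steps $s=S,\dots,1$. Step $s$ has tolerance $\eps_s$, failure probability $2^{-s}\delta$, and $\lfloor(1-q)q^{s-1}m\rfloor$ fresh triplets. Since $sq^{s-1}\le1/(1-q)$, Lemma~\ref{lem:compress} provides accuracy
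\[Cd^2\eta\sqrt{\frac s{(1-q)q^{s-1}}}\le\eps_s .\]
Initially $\Phi\le d\sigma_1=d\rho_{\eps_S}^2$. We have $\rho_{x\eps}\le x\rho_\eps$ for $x\ge1$, so $(1-\alpha)\rho_{\eps_s}^2\le\rho_{\eps_{s-1}}^2$. By induction, \eqref{eq:step} applies at every step. Finally $\eta\le\eps_1\le C\kappa^2d^3\eta$, so the output satisfies
\begin{equation}\label{eq:final}
\Phi(W)\le M^2\rho_{\eps_1}^2\le C\kappa^8d^{12}\rho_\eta^2 .
\end{equation}
\qed

\subsection{Proof of Theorem \ref{thm:all}}
Compute $W$ from half of the data, and let $P=P_W$. We apply Lemma~\ref{lem:iterate} to the other half, giving each half failure probability $\delta/2$. Orthogonal residuals can now be very large on a few items, so we subtract combinations of actual features instead. We use the following fact \cite{AK}: given finitely many vectors in a space of dimension $d$, one can efficiently select at most $d$ of them so that every vector is a combination of the selected ones with coefficients in $[-2,2]$.

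For each $\zeta\in\{1,\frac12,\dots,2^{-\lceil\log_2m\rceil}\}$, do the following. Rescale the features to
\[w_a=\ph_a/\max(1,\|P^\perp\ph_a\|/\zeta).\]
Select $Q$ with $|Q|\le d$ such that $Pw_a=\sum_{b\in Q}s_{ab}Pw_b$ and $|s_{ab}|\le2$ for all $a$. Put $r_a=w_a-\sum_{b\in Q}s_{ab}w_b$. Since $Pr_a=0$,
\[\|r_a\|\le3d\zeta,\qquad\|r_a\|_\infty\le3d .\]
Let $\mathcal V=\spn\{w_a\odot w_b:a,b\in Q\}$. Its elements have rank at most $d<n-1$, so $I\notin\mathcal V$ and $\|\cdot\|_L$ is a norm on $\mathcal V$. Let $\Pi G_0$ be the point of $\mathcal V$ nearest to $G_0$ in $\|\cdot\|_L$. Add to the dictionary a $\|\cdot\|_L$-orthonormal basis of $\mathcal V$, the matrix $G_0-\Pi G_0$, and all $w_a\odot r_b$ and $r_a\odot r_b$. As $m\le2^p$, the total size over all $\zeta$ is at most $p^C$.

Let $z_a=\sqrt{K^*_{aa}}\,\ph_a$, and consider the smallest grid value $\zeta\ge\max_{a\in J}\|P^\perp z_a\|$. By \eqref{eq:sandwich}, $\zeta\le2\sqrt{\kappa\Phi(W)}+1/m$. Each $z_a$ is a multiple of $w_a$ with coefficient $\max(\sqrt{K^*_{aa}},\|P^\perp z_a\|/\zeta)\le1$. Hence $G^*=\sum_{a,b\in J}M_{ab}\,w_a\odot w_b$ for a symmetric $M$ with $|M_{ab}|\le1$. The matrix $G'=\sum_{a,b\in J}M_{ab}(w_a-r_a)\odot(w_b-r_b)$ lies in $\mathcal V$, and Lemma~\ref{lem:norms} gives
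\[\Omega(G^*-G')=\Omega\Big(\sum_{a,b\in J}M_{ab}(2w_a\odot r_b-r_a\odot r_b)\Big)\le Cd^4\zeta .\]
Both $\|G'-\Pi G_0\|_L$ and $\|G_0-\Pi G_0\|_L$ are at most $\|G'-G_0\|_L$, and $\dim\mathcal V\le d^2$. Therefore
\[\Omega(G'-G_0)\le(d+1)\|G'-G_0\|_L\le(d+1)\big(\|G^*-G_0\|_L+Cd^4\zeta\big).\]
So \eqref{eq:local} holds for $G^*$ with $\Lambda=Cd^5$. Lemma~\ref{lem:iterate} and \eqref{eq:final} give $\cE(\hK)\le C\kappa^5d^{11}(\eta^2+\eta\rho_\eta)$. The second display of the theorem follows from $\rho_\eta\le\min(\sqrt\eta,\eta/\sqrt{\sigma_{\min}})$ and, when $\eta>1$, from $\cE(\hK)\le64$. \qed

\subsection{Proof of Theorem \ref{thm:identify}}
(a) Compute $W$ from half of the data. Since $\sigma_d>0$, the $d$ relevant features are linearly independent and $G^*\succeq\sigma P_U$. By \eqref{eq:final} and the assumption on $m$,
\[\|P_W^\perp P_U\|_{\op}^2\le\Phi(W)/\sigma\le C\kappa^8d^{12}\eta^2/\sigma^2<\Delta^2/4 .\]
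Thus $\dim W=d$ and $\|P_W-P_U\|_{\op}=\|P_W^\perp P_U\|_{\op}<\Delta/2$. The ratio $\|P_W^\perp\ph_a\|/\|\ph_a\|$ is then below $\Delta/2$ for $a\in J$ and above $\Delta/2$ for $a\notin J$. So the $d$ smallest ratios identify $J$.

Apply Lemma~\ref{lem:compress} to $U$ on the other half of the data, and let $\hK$ be the matrix supported on $J$ with $G(\hK)=\widehat A_+$. Since $\|\widehat A-G^*_U\|_{\op}\le Cd^2\eta<\sigma$, the operator $\widehat A$ is positive definite, and $\hK$ has row support exactly $J$. Finally, on the block $J\times J$,
\[\lambda_{\min}(\Sigma)\|\hK-K^*\|_F\le\|\Sigma^{1/2}(\hK-K^*)\Sigma^{1/2}\|_F=\|\widehat A-G^*_U\|_2\le Cd^{5/2}\eta .\]

(b) Let $n\ge2p$ be a power of two, and let $v_1,\dots,v_{p+1}\in\cH$ be orthonormal $\pm1$-valued Walsh functions. Put $\tau=2\Delta$. The features are $v_1,\dots,v_{d-1}$ together with the $p-d+1\ge3$ candidates $\frac12(v_d+\tau v_{d+b})$. Let $K_b$ be diagonal, with weight $1/d$ on each of $v_1,\dots,v_{d-1}$ and weight $4\sigma$ on candidate $b$.

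Then $K_b\in\cK_{d,1}$, and its smallest principal variance is $\sigma(1+\tau^2)$. Its squared separation is $1-(1+\tau^2)^{-2}\ge\frac34\tau^2\ge\Delta^2$. All entries of $G(K_b)-G(K_{b'})$ are $O(\sigma\tau)$, so the KL divergence between the two sample laws is at most $Cm\sigma^2\tau^2$. For small $c$ this is at most $0.03\log(p-d+1)$. By Fano's inequality \cite{Tsy}, the error probability is at least $1-0.03-\log2/\log3>1/3$ for some $b$. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}
It suffices to prove the two terms separately. For the term $\log p/m$, use the preceding construction with $\sigma=1/(4d)$ and $\tau=cd\sqrt{\log p/m}$. Each $K_b$ is well spread with $\kappa=4$. For $b\ne b'$, the difference $G(K_b)-G(K_{b'})$ is trace-free with Hilbert--Schmidt norm at least $2\sigma\tau$. By Lemma~\ref{lem:norms}, any $\hK$ with $\cE(\hK)<4\sigma^2\tau^2$ determines $b$. So the Fano bound gives $\E\,\cE(\hK)\ge c\log p/m$ for some $b$.

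For the term $d^2/m$, assume $d\ge2$ and use the features $v_1,\dots,v_p$. On the first $d$ coordinates let $K^*=\frac1{2d}I_d+\frac c{\sqrt m}E$, where $E$ is symmetric with zero diagonal and other entries $\pm1$. As $m\ge d^4$, for $c\le1/4$ the eigenvalues lie in $[\frac1{4d},\frac3{4d}]$. So $K^*$ is a well spread member of $\cK_{d,4}$. Flipping one sign changes each $\theta_t$ by $O(c/\sqrt m)$, and the corresponding KL divergence is $O(c^2)$. By Lemma~\ref{lem:norms}, $\cE(\hK)\ge4\sum_{a\ne b}(\hK_{ab}-K^*_{ab})^2$. Assouad's lemma \cite{Tsy} now gives a lower bound of order $d^2/m$. \qed

\subsection{Proof of Theorem \ref{thm:reduction}}
\emph{The instance.} Let $v_0,\dots,v_d$ be orthonormal mean-zero Walsh functions on a set $\mathcal O$ of size $O(d)$. The items are the triples $(r,e,o)\in[N]\times\{\pm1\}\times\mathcal O$. Let $\tau=c_0\sqrt{N/m}\le N^{-1/2}$ for a small constant $c_0$. For each $l\in[d]$, $a\in[p]$ and $s\in\frac1N\mathbb Z\cap[-1,1]$, include the feature
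\[\ph_{l,a,s}(r,e,o)=\tfrac13\big(v_0(o)+N^{-1/2}v_l(o)+\tau\,e\,s\,B_{ra}\big).\]
Let $a_1,\dots,a_d$ be distinct indices covering the support of $\beta$, and let $s_l$ be $\beta_{a_l}$ rounded to the grid. Let $K^*$ be diagonal with weight $1/d$ on each $\ph_{l,a_l,s_l}$. The covariance matrix of these features is at least $I_d/(9N)$, so $\sigma_d\ge1/(9dN)$.

Define $g(r,e,o)=\frac ed\sum_ls_lB_{ra_l}$, which is within $1/N$ of $e\mu_r/d$ at every item. Entrywise,
\[G^*=G^0+\tfrac{2\tau}9\,v_0\odot g+O(\tau N^{-1/2}),\]
where $G^0$ is the known Gram matrix obtained by setting $\tau=0$. Let $r_1,r_2,r_3$ be the row indices of the items in $t$. By Taylor's theorem there are known numbers $|w_l(t)|\le C$ with
\begin{equation}\label{eq:linear}
f(\theta_t)=f(L_t(G^0))+\tau\sum_{l=1}^3w_l(t)\,\mu_{r_l}+O(\tau N^{-1/2}).
\end{equation}

\noindent\emph{Simulating the labels.} Let $R=\lceil20m/N\rceil$. Append $R-1$ independent standard Gaussians to $Y_r$, and multiply by an orthogonal matrix whose first column is $R^{-1/2}(1,\dots,1)^T$. This gives $R$ independent $\mathcal N(\mu_r/\sqrt R,1)$ variables for row $r$. Draw $m$ uniform triplets. For each one, take unused variables $Z_1,Z_2,Z_3$ of its three rows, and set $y_t=1$ with probability
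\[f(L_t(G^0))+\tau\sqrt{\pi R/2}\,\sum_{l=1}^3w_l(t)\sign(Z_l).\]
This lies in $[0,1]$ for small $c_0$, because $\tau\sqrt R\le5c_0$. The number of uses of a row has mean $3m/N$ and variance at most $9m/N$. By Chebyshev's inequality and $m\ge N^2$, the probability that some row runs out is at most $9/17^2<0.04$. In that case we output arbitrary labels.

Consider the same procedure with an unlimited supply of variables, in which the labeled triplets are independent. We have $\E\sign(Z_l)=\sqrt{2/(\pi R)}\,\mu_{r_l}+O(R^{-3/2})$ and $R\ge N$. By \eqref{eq:linear}, each label has mean $f(\theta_t)+O(\tau N^{-1/2})$. The KL divergence from the model is therefore at most $Cm\tau^2/N=Cc_0^2$. For small $c_0$, Pinsker's inequality bounds the total variation distance by $0.06$. This proves (i).

\medskip\noindent\emph{Reading off the regression function.} Let $P$ project onto the functions of the form $(r,e,o)\mapsto e\,h_r$ with $h\in\R^N$. Then $Pv_0=0$ and $PG^*v_0=\frac\tau9g$. Define $\widehat\mu$ by
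\[\tfrac{9d}\tau\,\big(PG(\hK)v_0\big)(r,e,o)=e\,\widehat\mu_r .\]
Since $Pv_0=0$, multiples of the identity do not affect this expression. By Lemma~\ref{lem:norms},
\[\frac{\|\widehat\mu-\mu\|}{\sqrt N}\le\frac{9d}\tau\big\|(G(\hK)-G^*)^\circ\big\|_2+\frac dN\le\frac{9d}{2\tau}\sqrt{\cE(\hK)}+\frac dN .\]
Squaring gives (ii). \qed

\end{document}
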